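# A Universality Theorem for Uniquely Solvable Linear Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

For a polyhedral cone $K$, let $\mathcal W(K)$ be the set of matrices whose linear complementarity problem over $K$ has exactly one solution for every right-hand side. Over the nonnegative orthant this is the contractible set of P-matrices. We prove that, whenever $n\ge 2p+17$, every finite simplicial complex of dimension $p$ is homotopy equivalent to a union of connected components of $\mathcal W(K)$ for some polyhedral cone $K\subset\mathbb R^n$. The cone can be taken arbitrarily close to the orthant, and the components arbitrarily close to a single ray of matrices. In particular, some uniquely solvable problems cannot be deformed into monotone ones without losing unique solvability. The proof rests on a method for approximately prescribing the directions of all faces of a cone.

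## 1. Introduction

Let $K=\{u\in\mathbb R^n\mid Au\ge0\}$ be a polyhedral cone that is proper, that is, pointed and with nonempty interior. Let $K^*$ be its dual cone. The generalized complementarity problem (GCP) asks for a point $x$ with

$$F(x)\in K,\qquad G(x)\in K^*,\qquad F(x)^TG(x)=0.\tag{1}$$

For affine maps, the study of unique solvability reduces to the case $F(x)=x$, $G(x)=Mx+q$ (Lemma 2). We write

$$\mathcal W(K)=\{M\in\mathbb R^{n\times n}\mid \text{this problem has exactly one solution for every } q\}.\tag{2}$$

If $K=\mathbb R^n_+$, then $\mathcal W(K)$ is the set of P-matrices [1]. Adding a positive diagonal matrix never leaves this set, so every P-matrix can be deformed to the identity within it. This fact is what allows regularization and smoothing methods over the orthant to go beyond monotone problems [2, 3].

Reformulations of (1) over general polyhedral cones were developed in [4, 5], and Ma, Sheng and Yin [6] proposed a smoothing Newton method. Their Newton matrix reduces to $G'(F')^{-1}+A^TDA$ with $D$ diagonal, and they assume that $G'(F')^{-1}$ is positive definite. One would like to weaken this assumption to unique solvability, as over the orthant. Robinson [7] described $\mathcal W(K)$ by determinant inequalities that generalize the positivity of principal minors. The question is then whether this set behaves like the set of P-matrices.

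In this paper we show that its components obey no restriction on their homotopy type.

* If $X$ is a finite simplicial complex of dimension $p$ and $n\ge2p+17$, then $X$ is homotopy equivalent to a union of components of $\mathcal W(K)$ for some $K\subset\mathbb R^n$ (Theorem 9). The cone is obtained from the orthant by arbitrarily shallow cuts.
* For $n\ge17$ there are uniquely solvable problems that no path in $\mathcal W(K)$ joins to a monotone problem. For these problems, every description of $K$ by inequalities leads to a singular matrix $M+A^TDA$ (Corollary 10).
* In dimension $21$, every finitely presented group is the fundamental group of a component of some $\mathcal W(K)$ (Corollary 11).

Universality theorems of this kind go back to Mnëv [8]; see [9, 10] for polytopes and linkages. Klaus and Miyata [11] ask whether the combinatorial types of P-matrices can be arbitrarily complicated. The set (2) is different in nature, since the cone is fixed and no combinatorial type is imposed on the matrix. We know of no published result on its homotopy type for nonsimplicial cones. Our proof uses two classical devices: stacking on a facet [12], and graded scaling that makes leading minors dominate, as in Fisher and Fuller [13].

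Section 2 collects preliminary facts. Section 3 constructs cones with prescribed face directions, together with the matrix near which we work. Section 4 proves the main theorem and its consequences, and Section 5 concludes.

We close with notation. The unit vectors are $e_1,\dots,e_n$. Positive definite matrices need not be symmetric. For a subspace $V$ with orthonormal basis matrix $Z$, put $d_V(M)=\det(Z^TMZ)$, and call $V$ *positive* for $M$ if $d_V(M)>0$. This sign can be computed in any basis of $V$. The distance between two subspaces is the norm of the difference of their orthogonal projectors. A *flag* is a chain of subspaces with one member in each dimension. For vectors $h_l$, the symbol $h_I$ denotes the family $(h_l)_{l\in I}$.

## 2. Preliminaries

We use Robinson's homeomorphism theorem in the following form; see [7] and [3, Section 4.3].

**Theorem 1.** *Let $K$ be a proper polyhedral cone. Then $M\in\mathcal W(K)$ if and only if the span of every nonzero face of $K$, including $K$ itself, is positive for $M$.*

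Thus $\mathcal W(K)$ is open, is invariant under positive scaling, and contains all positive definite matrices.

**Lemma 2.** *Let $K$ be a proper polyhedral cone.*

(i) *Problem (1) with $F(x)=M_1x+q_1$ and $G(x)=M_2x+q_2$ has exactly one solution for all $q_1,q_2$ if and only if $M_1$ is invertible and $M_2M_1^{-1}\in\mathcal W(K)$.*

(ii) *Inversion is a homeomorphism from $\mathcal W(K)$ onto $\mathcal W(K^*)$.*

*Proof.* (i) Suppose that $M_1x=0$ with $x\ne0$. For $q_1=0$ and $q_2\in\operatorname{int}K^*$, all small multiples of $x$ are solutions. If $M_1$ is invertible, take $F(x)$ as the unknown.

(ii) Members of $\mathcal W(K)$ are invertible by Theorem 1. Take $Mx+q$ as the unknown. $\square$

The next lemma is a version of the standard fact that regular superlevel sets are stable under perturbation.

**Lemma 3.** *Let $\Omega$ be a bounded open set, let $\mathcal M$ be a family of smooth functions that is compact in $C^1(\overline\Omega)$, and put $f=\min_{g\in\mathcal M}g$. Assume that $f<0$ on $\partial\Omega$. Assume also that at each zero of $f$ there is a direction in which all members of $\mathcal M$ vanishing there have positive derivative. Then there is $\delta>0$ with the following property. Let $\mathcal G\subset C^1(\overline\Omega)$ be a finite family such that*

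(a) *every $g\in\mathcal M$ is uniformly within $\delta$ of a member of $\mathcal G$;*

(b) *every member of $\mathcal G$ is either positive on $\overline\Omega$, or within $\delta$ in the $C^1$ norm of $g+t$ for some $g\in\mathcal M$ and some constant $t\ge0$.*

*Then the set $W$ on which all members of $\mathcal G$ are positive has its closure in $\Omega$ and is homotopy equivalent to $\{f>0\}$.*

*Proof.* Compactness and a partition of unity give $\kappa>0$ and a smooth vector field $\zeta$, compactly supported in $\Omega$, such that $f<-\kappa$ on $\partial\Omega$ and

$$\nabla g^T\zeta\ge1\quad\text{wherever } |f|\le\kappa \text{ and } g\le\kappa\qquad(g\in\mathcal M).\tag{3}$$

Along the flow of $\zeta$, the function $f$ grows at rate at least $1$ while $|f|<\kappa$. Hence $\{f>0\}$ and $\{f>\kappa/2\}$ are forward invariant, and the time-$\kappa$ map sends $\{f>-\kappa/2\}$ into $\{f>\kappa/2\}$.

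Choose $\delta<\kappa/2$ with $\delta\max\|\zeta\|<1$. By (a) and (b),

$$\{f>\delta\}\subset W\subset\{f>-\delta\}.$$

Suppose that a member of $\mathcal G$ vanishes at a point of $\overline W$. The associated $g$ satisfies $-\delta\le f\le g\le\delta$ there, so by (3) that member has positive derivative along $\zeta$. Hence $W$ is forward invariant too. The inclusions of $\{f>\kappa/2\}$ into $W$ and into $\{f>0\}$ are therefore homotopy equivalences, with the time-$\kappa$ map as homotopy inverse. $\square$

## 3. Algorithm and Auxiliary Results

By Lemma 2(ii) we may work with $C=K^*$, the cone generated by the rows of $A$. Put $m=n-2$. A *marking* of a simplicial facet of $C$ with generators $a_0,\dots,a_m$ is a list $(a_0;h_1,\dots,h_m)$ such that

$$a_l=\alpha_la_0+\gamma_lh_l,\qquad \alpha_l\in\mathbb R,\quad \gamma_l>0,\quad l=1,\dots,m.\tag{4}$$

The following operation adds one generator to $C$, that is, one inequality to $K$.

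**Algorithm 4.** A marked facet, an index $i\in\{1,\dots,m\}$ and a vector $h=\sum c_lh_l$ with all $c_l>0$ are given.

*Step 1.* Choose $\tau>0$ so small that $a_0+\tau h$ lies in the relative interior of the facet.

*Step 2.* Choose $h'$ near $h$ so that $a=a_0+\tau h'$ is rational, violates the inequality of this facet, and strictly satisfies those of all other facets.

*Step 3.* Replace $C$ by the cone generated by $C$ and $a$. Pass to its facet generated by $a$ and the $a_l$ with $0\le l\le m$, $l\ne i$.

**Lemma 5.** *Algorithm 4 keeps all proper faces of $C$ except the given facet, and the new proper faces are simplicial. If $\tau$ and then $h'-h$ are taken small, the following statements hold with arbitrarily small error.*

(i) *Every new proper face has span $\operatorname{span}(a_0,h_I)$ with $|I|\le m$, or $\operatorname{span}(a_0,h,h_I)$ with $|I|<m$.*

(ii) *The new facet has both markings obtained from the old one by replacing $h_i$ with $h$ or with $-h$.*

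*Proof.* By the beneath-beyond theorem [12, Theorem 5.2.1], the other proper faces survive, and the new ones are generated by $a$ and a proper subset of $\{a_0,\dots,a_m\}$. If this subset contains $a_0$, the span is $\operatorname{span}(a_0,h',h_I)$ with $|I|<m$. Here $a_0,h,h_I$ are independent because all $c_l\ne0$. Otherwise the span is $\operatorname{span}(a,a_I)$, which tends to $\operatorname{span}(a_0,h_I)$. This proves (i).

For (ii), keeping $a_0$ as the first entry gives the mark $h'$. Taking $a$ as the first entry, we have $a_0=a-\tau h'$ and $a_l=\alpha_la+\gamma_l(h_l-\tau\alpha_l\gamma_l^{-1}h')$. This gives the mark $-h'$, with the other marks close to the $h_l$. $\square$

The change of sign in (ii) lets the face directions travel along any path, although all new generators stay near one point.

**Theorem 6.** *Let $\{i_\nu,j_\nu\}$, $\nu=1,2,3$, be disjoint pairs of indices, and let $H_\nu$ be spanned by the unit vectors outside the $\nu$th pair. In each $H_\nu$, let a continuous path of flags be given that starts at a coordinate flag. Let $\mathcal V$ consist of the subspaces $\mathbb Re_{j_\nu}\oplus E$, where $E$ belongs to a flag on the $\nu$th path.*

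*For every $\theta>0$ there is a proper cone $C$ with simplicial proper faces, whose extreme generators are $e_1,\dots,e_n$ and finitely many rational vectors, each within $\theta$ of some $e_{j_\nu}$, such that*

(i) *the span of every nonzero face is within $\theta$ of a coordinate subspace or of a member of $\mathcal V$;*

(ii) *every member of $\mathcal V$ is within $\theta$ of the span of a face.*

*Proof.* Start with $C=\mathbb R^n_+$. For the $\nu$th path we work on the facet opposite to $e_{i_\nu}$ and on its successors. By Lemma 5 the three constructions do not interfere, so we drop $\nu$. List the unit vectors of $H$ as $f_1,\dots,f_m$ in the order of the initial flag. The first marking is $(e_j;f_1,\dots,f_m)$.

We first show that the sign of any mark can be changed. Apply Algorithm 4 with $c_i=1$ and $c_l=\kappa^l$ for $l\ne i$. As $\kappa\to0$, we have $h\to h_i$. If $i\notin I$, then $\operatorname{span}(h,h_I)$ tends to $\operatorname{span}(h_i,h_I)$. If $i\in I$, it tends to $\operatorname{span}(h_l,h_I)$, where $l$ is the least index outside $I$. So, with arbitrarily small error, we can replace $h_i$ by $-h_i$ while creating only spans of $a_0$ and old marks.

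Next, let $h$ be a combination of the marks with all coefficients nonzero. After sign changes the coefficients are positive, and Algorithm 4 exchanges any chosen mark for $h$.

Now consider a finite sequence in $H$ that begins with $f_1,\dots,f_m$. Call $m+1$ consecutive terms a *window*, and suppose that any $m$ vectors of a window are independent. Repeatedly exchange the oldest mark for the next term. With arbitrarily small error, every new face is spanned by $e_j$ and a subset of a window. Conversely, $e_j$ and any subset of $m$ consecutive terms give the span of a face of the final cone, again with arbitrarily small error. Indeed, there are finitely many operations, and the limiting spans and marks in each depend continuously on the marking, so the tolerances can be chosen backward from the last operation.

It remains to choose the sequence. Put

$$w_s=\sum_{l=1}^m(\rho s)^lf_l,\qquad s=1,\dots,m+1,\tag{5}$$

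and extend this periodically in $s$. All minors of the matrix $(s^l)$ are nonzero, being generalized Vandermonde determinants. Hence any $m$ of the vectors $f_1,\dots,f_m,w_1,\dots,w_{m+1}$ are independent. Comparing powers of $\rho$ in the minors shows that, as $\rho\to0$, the span of $f_I$ and any $r\le m-|I|$ distinct vectors $w_s$ tends to the span of $f_I$ and the first $r$ remaining unit vectors. In particular, any $r\le m$ distinct $w_s$ nearly span the $r$th member of the initial flag.

Lift the path of flags to a path $L(t)$, $0\le t\le1$, of invertible maps of $H$ with $L(0)=I$. Fix a small $\rho$, and continue $f_1,\dots,f_m$ by the vectors $L(t_s)w_s$. Here $t_s=0$ for $s\le m+1$, and afterwards $t_s$ increases to $1$ in sufficiently small steps.

Subsets of a window containing some $f_l$ nearly span coordinate subspaces. Every later window is close to the image of $\{w_1,\dots,w_{m+1}\}$ under one map $L(t)$, so its subsets nearly span members of the flag at time $t$. All times are approximated. This proves (i) and (ii). $\square$

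We now define the base matrix. On a space $\mathcal T$ with basis $x_i,y_i,z_i$, $i=1,2,3$, define a bilinear form by

$$\beta(y_i,x_i)=\beta(x_i,z_i)=\beta(z_i,y_i)=1,\tag{6}$$

with value $0$ on all other pairs of basis vectors. Each of the three blocks has determinant $1$ and a nonsingular symmetric part. Put

$$\xi=2x_1,\qquad \eta=x_2,\qquad \varphi=y_1+z_2,\qquad \psi=2z_1-y_2.$$

The matrix of $\beta$ on the vectors $\xi,\eta,\varphi,\psi,y_1+z_1$ is

$$\begin{pmatrix}0&0&0&4&2\\0&0&1&0&0\\2&0&0&-1&0\\0&-1&2&0&2\\2&0&1&0&1\end{pmatrix}.\tag{7}$$

For $|s|\le s_1:=1/10$, consider the ordered basis

$$\xi-\eta+\varphi,\quad \varphi,\quad \xi+s\psi,\quad \psi,\quad y_1+z_1,\quad y_1,\quad 3x_3+2y_3-z_3,\quad x_3,\quad z_3.\tag{8}$$

Only the third member of its flag depends on $s$. By (7), the first five leading principal minors of $\beta$ are

$$1,\qquad 2,\qquad 6s+17s^2,\qquad 8,\qquad 4.\tag{9}$$

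The sixth and ninth are positive because they correspond to sums of whole blocks. The seventh and eighth equal $1$ and $2$ times the sixth.

At $s=s_1$ all nine minors are positive. Gaussian elimination then gives a basis with the same flag in which $\beta$ is triangular with positive diagonal. We take this basis as the unit vectors of $\mathcal T=\mathbb R^9$.

For $k\ge1$ and $n\ge2k+15$, split the coordinates as

$$\mathbb R^n=\mathcal T\oplus S\oplus S'\oplus S'',\qquad \dim S=\dim S'=k,\qquad N_0=\beta\oplus I_{n-9}.\tag{10}$$

All coordinate subspaces are positive for $N_0$. Choose the three pairs of Theorem 6 among the coordinates of $S''$.

Fix one pair, with its space $H$ and its vector $e_j$. Let $\mathcal E(s)$ be the flag of $H$ obtained by listing the unit vectors of $S$, then the vectors (8), and then the remaining unit vectors. Thus $\mathcal E(s_1)$ is a coordinate flag. Define

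$$\mathcal Z=\{(\xi',\eta')\in H\times H\mid \xi'^TN_0\xi'=\eta'^TN_0\eta'=\xi'^TN_0\eta'=0\}.\tag{11}$$

In terms of the basis dual to $x_i,y_i,z_i$, the differentials of these equations at $(\xi,\eta)$ are

$$(2y_1^*+2z_1^*,\,0),\qquad (0,\,y_2^*+z_2^*),\qquad (y_2^*,\,2z_1^*).\tag{12}$$

They are independent. So $\mathcal Z$ is a manifold near $(\xi,\eta)$, and its tangent space contains $(S\oplus S')^2$.

**Lemma 7.** *There is a compact set $\mathcal P$ of subspaces positive for $N_0$ with the following property. For every $(\xi',\eta')\in\mathcal Z$ near $(\xi,\eta)$ and every sign $\omega=\pm1$, there are flags $\mathcal E'(s)$ of $H$, $|s|\le s_1$, in which only one member $E(s)$ moves, such that the following hold.*

(i) *The flag $\mathcal E'(s_1)$ is joined to $\mathcal E(s_1)$ through flags all of whose members $E$ satisfy $\mathbb Re_j\oplus E\in\mathcal P$.*

(ii) *For small $P$, the determinant $d_{\mathbb Re_j\oplus E(s)}(N_0+P)$ is a smooth positive multiple of*

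$$\Phi(s,P)=\omega\,\xi'^T(P-PQP)\eta'+bs+b's^2.\tag{13}$$

*The matrix $Q$ and the numbers $b,b'$ are smooth in $P$. They and their derivatives are continuous in $(\xi',\eta')$, and $\partial_s\Phi\ge1$.*

(iii) *At $(\xi',\eta')=(\xi,\eta)$ and $P=0$, the matrix $Q=Q_\omega$ is block diagonal for (10). Outside $\mathcal T$, it is the projector onto $S\oplus\mathbb Re_j$ for $\omega=1$, and onto $S'\oplus\mathbb Re_j$ for $\omega=-1$.*

*Proof.* First let $\omega=1$. The subspace

$$Z(\xi',\eta')=\{h\in H\mid \xi'^TN_0h=h^TN_0\eta'=0\}$$

has codimension two, varies continuously, and contains $\xi'$ and $\eta'$. Hence there is a linear map $L$ of $H$, continuous in $(\xi',\eta')$ and equal to $I$ at $(\xi,\eta)$, with

$$L\xi=\xi',\qquad L\eta=\eta',\qquad LZ(\xi,\eta)=Z(\xi',\eta').$$

Put $\mathcal E'(s)=L\mathcal E(s)$ and

$$U=\mathbb Re_j\oplus L\bigl(S\oplus\operatorname{span}(\xi-\eta,\varphi)\bigr).$$

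Then $\mathbb Re_j\oplus E(s)=U\oplus\mathbb R(\xi'+sL\psi)$, and $U$ is positive for $N=N_0+P$.

Let $B$ be a basis matrix of $U$, and put $Q=B(B^TNB)^{-1}B^T$. By the Schur complement formula, the determinant in (ii) is a positive multiple of the value of the form $N-NQN$ on $\xi'+sL\psi$. This bilinear form vanishes when either argument lies in $U$. Moreover,

$$\xi'-\eta'\in U,\qquad \xi'^TN_0B=0,\qquad B^TN_0\eta'=0.$$

Therefore its value at $s=0$ is

$$\xi'^T(N-NQN)\eta'=\xi'^T(P-PQP)\eta',$$

which gives (13). At the base point, (9) gives $\Phi=3s+\frac{17}{2}s^2$, whose derivative is at least $1.3$ for $|s|\le s_1$. So $\partial_s\Phi\ge1$ nearby. Statement (iii) follows from the definition of $Q$.

Now let $\omega=-1$. The connected group $SO(3)\times SO(2k)$ preserves $N_0$, where $SO(3)$ acts on the index $i$ in (6) and $SO(2k)$ acts on $S\oplus S'$. Choose $\sigma$ in this group that acts as $\operatorname{diag}(1,-1,-1)$ on the index and maps $S$ onto $S'$. Then $\sigma\xi=\xi$ and $\sigma\eta=-\eta$.

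Apply the first case to $(\sigma^{-1}\xi',-\sigma^{-1}\eta')$, which is near $(\xi,\eta)$, and map the resulting flags by $\sigma$. The same computation now involves the pair $(\xi',-\eta')$ and gives (ii) and (iii).

Finally, join $I$ to $\sigma$ by a path $\sigma_t$ in the group. Consider the flags $\sigma_tL\mathcal E(s_1)$, with $L$ in a small closed ball around $I$. They form a compact, path-connected family of flags with positive members, which supplies $\mathcal P$ and proves (i). $\square$

The linear parts of the functions (13) detect every perturbation of the matrix except scaling.

**Lemma 8.** *Let $H'$ be $H$ or $\mathcal T$. Suppose that $\xi'^TP\eta'=0$ for all $(\xi',\eta')\in\mathcal Z\cap(H'\times H')$ near $(\xi,\eta)$. Then the $H'$-block of $P$ is a multiple of that of $N_0$.*

*Proof.* Restrict all matrices to $H'$. A real quadric cone of rank at least three is irreducible. Hence no neighborhood of a nonsingular point on it is contained in finitely many proper subspaces.

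Fix $\xi'$ near $\xi$ on the quadric $h^TN_0h=0$. The section of this quadric by the hyperplane $\xi'^TN_0h=0$ has rank at least seven. By (12), it has nonsingular points near $\eta$. The admissible vectors $\eta'$ therefore span the hyperplane, and $P^T\xi'$ is a multiple of $N_0^T\xi'$.

Thus a neighborhood of $\xi$ on the quadric consists of eigenvectors of $N_0^{-T}P^T$. One eigenspace must then be all of $H'$. $\square$

## 4. Universality and Rigidity

Put $M_0=N_0^{-1}$. It is the direct sum of an identity matrix and a fixed $9\times9$ triangular matrix with positive diagonal.

**Theorem 9.** *Let $X$ be a nonempty finite simplicial complex of dimension $p$, let $n\ge2p+17$, and let $\varepsilon_0>0$. Then there are a rational proper cone $K=\{u\in\mathbb R^n\mid Au\ge0\}$ and a union $\mathcal U$ of connected components of $\mathcal W(K)$ such that*

(i) *$\mathcal U$ is homotopy equivalent to $X$;*

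(ii) *every matrix in $\mathcal U$ has a positive multiple within $\varepsilon_0$ of $M_0$;*

(iii) *the rows of $A$ include all unit vectors, every row is within $\varepsilon_0$ of a unit vector, and the rows active at any nonzero point of $K$ are linearly independent.*

*Proof.* We describe a model system of inequalities whose solution set is homotopy equivalent to $X$. We then reproduce it, on a small scale near $N_0$, by face determinants.

*Step 1: coordinates.* Take $k=p+1$ in (10). Let $\ell$ be a linear functional of the $\mathcal T$-block with $\ell(N_0)=1$. Since $\xi^TN_0\eta=0$, there is a matrix $J$ supported on that block with $\ell(J)=0$ and $\xi^TJ\eta=1$. For $\varepsilon>0$, every $N$ with $\ell(N)=1$ can be written uniquely as

$$N=N_0+P,\qquad P=\varepsilon^2\lambda J+\varepsilon^{3/2}\Gamma+\varepsilon\Delta.\tag{14}$$

Here $\Gamma$ is supported on the $\mathcal T$-block and satisfies $\ell(\Gamma)=\xi^T\Gamma\eta=0$, while $\Delta$ has zero $\mathcal T$-block.

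Let $\Pi,\Pi'$ be the projectors onto $S,S'$. Define $u,v\in S\oplus S'=\mathbb R^{2k}$ by

$$u+v=(\Pi+\Pi')\Delta^T\xi,\qquad u-v=(\Pi'-\Pi)\Delta\eta.\tag{15}$$

These are independent linear functions of $\Delta$. Complete them to linear coordinates $(u,v,w)$ for $\Delta$. For the first pair of indices, Lemma 7(iii) gives

$$\xi^T\Delta(Q_--Q_+)\Delta\eta=\|u\|^2-\|v\|^2.\tag{16}$$

Replace $\lambda$ by $\mu=\xi^T\Delta Q_-\Delta\eta-\lambda$. Then $(\mu,u,v,w,\Gamma)$ are global coordinates on the hyperplane $\ell=1$.

*Step 2: the model.* The complex $X$ embeds in $\mathbb R^{2k}$. It has a compact neighborhood $Y$ with smooth boundary and the same homotopy type [14]. For small $r>0$, let $Y_r$ be the open $r$-neighborhood of $Y$, and put

$$\Theta=\partial Y_r,\qquad \chi(u)=\operatorname{dist}(u,\Theta)^2-r^2.$$

On $\overline{Y_r}$, the function $\chi$ is positive in $\operatorname{int}Y$, zero on $\partial Y$, and negative elsewhere. Each point of $\partial Y$ has exactly one nearest point in $\Theta$.

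By Lemma 8 with $H'=\mathcal T$, there is a finite set $\mathcal A$ of pairs in $\mathcal T\times\mathcal T$, admissible in Lemma 7, whose values $\xi'^T\Gamma\eta'$ determine $\Gamma$.

Likewise, there is a finite set $\mathcal B$ of admissible pairs, taken from all three spaces $H_\nu$, whose values $\xi'^T\Delta\eta'$ determine $\Delta$. Indeed, suppose that all such values vanish. By Lemma 8 each $H_\nu$-block of $\Delta$ is a multiple of that of $N_0$, and the multiple is zero because the $\mathcal T$-block is zero. Every matrix entry lies in one of these three blocks.

Let $\mathcal M$ consist of the functions

$$\begin{aligned}
&\mu,\\
&\|u-c\|^2-r^2-\|v\|^2-\mu &&(c\in\Theta),\\
&1\pm\xi'^T\Gamma\eta' &&((\xi',\eta')\in\mathcal A),\\
&R\pm\xi'^T\Delta\eta' &&((\xi',\eta')\in\mathcal B).
\end{aligned}\tag{17}$$

Choose $R$ so large that $|\xi'^T\Delta\eta'|<R/2$ for all pairs in $\mathcal B$ whenever $w=0$, $u\in Y$ and $\|v\|^2\le\chi(u)$. Let $f$ be the minimum of the functions (17).

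The set where $u\in\overline{Y_r}$ and $f\ge0$ is compact, and on it

$$u\in Y,\qquad 0\le\mu\le\chi(u)-\|v\|^2.$$

Let $\Omega$ be the product of $Y_r$ with a large open ball in the other coordinates. Then $f<0$ on $\partial\Omega$.

Within $\{f>0\}\subset\Omega$, shrink $w$, $\Gamma$ and $v$ linearly to zero, in this order, and then move $\mu$ linearly to $\chi(u)/2$. This is a deformation retraction onto a copy of $\operatorname{int}Y$. So $\{f>0\}$ is homotopy equivalent to $X$.

We next check the direction condition of Lemma 3 at a zero of $f$. The following choices increase all active functions in the first two lines of (17). Components not mentioned are zero.

* If $v\ne0$, take $\dot v=-v$ and $\dot\mu=\|v\|^2$.
* If $v=0$ and $\mu>0$, take $\dot\mu=-1$.
* If $v=0$, $\mu=0$ and $u\in\operatorname{int}Y$, take $\dot\mu=1$.
* If $v=0$, $\mu=0$ and $u\in\partial Y$, take $\dot u=u-c$ and $\dot\mu=r^2$, where $c$ is the nearest point of $\Theta$.

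Adding $\dot\Gamma=-\Gamma$ handles the third line. By the choice of $R$, adding a large multiple of $\dot w=-w$ handles the fourth. Let $\delta$ be given by Lemma 3.

*Step 3: the model as a limit of determinants.* Choose a finite set of centers $c\in\Theta$ such that their functions approximate all functions in the second line of (17) within $\delta/3$ on $\overline\Omega$. We now have finitely many model functions $g$.

For each chosen center, (12) provides points $(\xi_c,\eta_c)\in\mathcal Z$ with

$$\xi_c=\xi-\varepsilon(\Pi'-\Pi)c+O(\varepsilon^2),\qquad \eta_c=\eta-\varepsilon c+O(\varepsilon^2).$$

To each $g$ assign data for Lemma 7, an exponent $a$ and a parameter $s_g$ by the following table. Here $b_0$ is the value of $b$ at $P=0$, and the first three rows use the first pair of indices.

| $g$ | Pair | $\omega$ | $a$ | $b_0s_g$ |
|---|---|---|---|---|
| First line of (17) | $(\xi,\eta)$ | $-1$ | $2$ | $0$ |
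| Second line | $(\xi_c,\eta_c)$ | $1$ | $2$ | $\varepsilon^2(c^Tc-r^2)$ |
| Third line | From $\mathcal A$ | $\pm1$ | $3/2$ | $\varepsilon^{3/2}$ |
| Fourth line | From $\mathcal B$ | $\pm1$ | $1$ | $\varepsilon R$ |

We claim that, as $\varepsilon\to0$,

$$\varepsilon^{-a}\Phi(s_g+\varepsilon^at/b_0,\,P)\longrightarrow g+t\quad\text{in }C^1(\overline\Omega),\tag{18}$$

uniformly for bounded $t$. For the last two rows, this holds because $PQP=O(\varepsilon^2)$ and because $\xi'^T\Delta\eta'=0$ for pairs in $\mathcal A$. For the first row, the limit at $t=0$ is $-\lambda+\xi^T\Delta Q_-\Delta\eta=\mu$. For the second row, (14) and (15) give

$$\varepsilon^{-2}\xi_c^TP\eta_c\longrightarrow\lambda-2c^Tu.$$

By (16), the limit at $t=0$ is therefore

$$\lambda-2c^Tu-\xi^T\Delta Q_+\Delta\eta+\|c\|^2-r^2=\|u-c\|^2-r^2-\|v\|^2-\mu.$$

The derivatives converge as well, by (14) and the smoothness in Lemma 7(ii). This proves (18).

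Fix $T>1+\delta+\max_g\sup_{\overline\Omega}|g|$. Fix $\varepsilon$ so small that the error in (18) is below $\delta/3$ for $0\le t\le T$. Require also that all coordinate subspaces, and all members of the three sets $\mathcal P$, be positive for every matrix (14) with coordinates in $\overline\Omega$.

Since $\Phi$ increases with $s$, each function $\varepsilon^{-a}\Phi(s,\cdot)$ with $s_g\le s\le s_1$ is now of one of two kinds. Either it is within $\delta/3$ of $g+t$ in the $C^1$ norm for some $t\ge0$, or it exceeds $1$ on $\overline\Omega$.

*Step 4: the cone.* In each $H_\nu$, form a path of flags starting at $\mathcal E(s_1)$. For each $g$ assigned to $H_\nu$, follow the path of Lemma 7(i) to $\mathcal E'(s_1)$, lower $s$ to $s_g$, and return the same way. Apply Theorem 6 to these three paths to obtain a cone $C$.

The function $d_V$ depends continuously on $V$ in the $C^1$ norm, and $\varepsilon$ is now fixed. Thus, for small $\theta$, the face determinants of $C$, divided by suitable positive functions, satisfy (a) and (b) of Lemma 3. Property (a) comes from Theorem 6(ii) at the parameters $s_g$. Property (b) comes from Theorem 6(i) and Step 3.

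By Theorem 1, the set $W$ of Lemma 3 consists exactly of the matrices in $\mathcal W(C)\cap\{\ell=1\}$ with coordinates in $\Omega$. It is homotopy equivalent to $X$. Its closure lies in $\Omega$, so it is open and closed in $\mathcal W(C)\cap\{\ell=1\}$.

Since $W$ is bounded and $0\notin\mathcal W(C)$, the positive multiples of its members form an open and closed subset of $\mathcal W(C)$. Put $K=C^*$, and let $\mathcal U$ be the set of their inverses. Lemma 2(ii) gives (i). Statement (ii) holds for small $\varepsilon$, and the first two assertions of (iii) hold for small $\theta$. Finally, the rows active at a nonzero point of $K$ generate a proper face of $C$, which is simplicial. $\square$

Even the case of a single point has consequences for algorithms.

**Corollary 10.** *For every $n\ge17$ there are a rational proper polyhedral cone $K\subset\mathbb R^n$ and a rational P-matrix $M\in\mathcal W(K)$ with the following properties.*

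(i) *No path in $\mathcal W(K)$ joins $M$ to a positive semidefinite matrix. In particular, for every positive definite $B$ there is $t>0$ with $M+tB\notin\mathcal W(K)$.*

(ii) *For every matrix $A$ with $K=\{u\mid Au\ge0\}$, there is a positive diagonal $D$ such that $M+A^TDA$ is singular.*

*Proof.* The matrix $M_0$ is a P-matrix. It is not positive semidefinite, since $\beta(x_1-y_1,x_1-y_1)=-1$. Both properties persist under small perturbations. Apply Theorem 9 with $X$ a point and $\varepsilon_0$ small, and take a rational $M\in\mathcal U$. This gives (i).

Suppose that (ii) fails for some $A$. Since $A$ has full column rank, $M+tA^TA$ is positive definite for large $t$. By connectedness, $\det(M+A^TDA)>0$ for all positive diagonal $D$.

Let $V$ be the span of a nonzero face of $K$. Add a parameter $\tau$ to the entries of $D$ whose rows vanish on $V$. The determinant becomes a polynomial in $\tau$ of degree at most $n-\dim V$. Its coefficient in that degree is a positive multiple of $d_V(M+A^TDA)$, which is therefore nonnegative.

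The last expression is affine in each entry of $D$ and nonnegative on the positive orthant, so all its coefficients are nonnegative. Its constant term $d_V(M)$ is positive. Hence $M+tA^TA\in\mathcal W(K)$ for all $t\ge0$, contradicting (i). $\square$

**Corollary 11.** *Every finitely presented group is the fundamental group of a component of $\mathcal W(K)$ for some rational proper polyhedral cone $K\subset\mathbb R^{21}$. No algorithm decides, given such a cone and a rational $M\in\mathcal W(K)$, whether the component of $M$ is simply connected.*

*Proof.* The group is the fundamental group of a finite connected complex of dimension two, so Theorem 9 gives the first claim.

By Theorem 1, $\mathcal W(K)$ is an explicit semialgebraic set. A presentation of the fundamental group of the component of $M$ can therefore be computed by triangulation [15]. Given a finite presentation, enumerate rational pairs $(A,M)$ together with sequences of Tietze transformations until a component with that group is found. The search terminates by the first claim. An algorithm for simple connectivity would thus decide whether a finitely presented group is trivial, which is impossible by the Adian–Rabin theorem [16]. $\square$

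## 5. Conclusion

The components of the set of uniquely solvable linear complementarity problems over a polyhedral cone realize every connected finite homotopy type. This happens for cones arbitrarily close to the orthant and for matrices arbitrarily close to one triangular P-matrix. Consequently, a convergence theory that deforms the matrix to a monotone one through uniquely solvable problems cannot cover Robinson's whole class.

The theorem prescribes a union of components of $\mathcal W(K)$ and does not describe the remaining ones. We have not optimized the dimension or bounded the number of facets, and we make no claim about the cost of solving an individual problem.

## References

[1] H. Samelson, R. M. Thrall, and O. Wesler, "A partition theorem for Euclidean n-space," *Proceedings of the American Mathematical Society*, vol. 9, pp. 805–807, 1958.

[2] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 1150–1161, 1999.

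[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[4] R. Andreani, A. Friedlander, and S. A. Santos, "On the resolution of the generalized nonlinear complementarity problem," *SIAM Journal on Optimization*, vol. 12, pp. 303–321, 2001.

[5] Y. Wang, F. Ma, and J. Zhang, "A nonsmooth L-M method for solving the generalized nonlinear complementarity problem over a polyhedral cone," *Applied Mathematics and Optimization*, vol. 52, pp. 73–92, 2005.

[6] F. Ma, G. Sheng, and Y. Yin, "A superlinearly convergent method for the generalized complementarity problem over a polyhedral cone," 2013.

[7] S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research*, vol. 17, pp. 691–714, 1992.

[8] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics, vol. 1346, pp. 527–543, Springer, 1988.

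[9] J. Richter-Gebert, *Realization Spaces of Polytopes*, Lecture Notes in Mathematics, vol. 1643, Springer, 1996.

[10] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, pp. 1051–1107, 2002.

[11] L. Klaus and H. Miyata, "Enumeration of PLCP-orientations of the 4-cube," arXiv:1309.7225, 2013.

[12] B. Grünbaum, *Convex Polytopes*, 2nd edition, Springer, 2003.

[13] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proceedings of the Cambridge Philosophical Society*, vol. 54, pp. 417–425, 1958.

[14] M. W. Hirsch, "Smooth regular neighborhoods," *Annals of Mathematics*, vol. 76, pp. 524–530, 1962.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[16] M. O. Rabin, "Recursive unsolvability of group theoretic problems," *Annals of Mathematics*, vol. 67, pp. 172–194, 1958.
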